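# The Price of Zero Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more assets than observations, a whole affine space of portfolios has zero in-sample variance. Existing theory studies its minimum-norm members. We ask which member is best out of sample, and what the constraint costs. In an approximate factor model with independently drawn loadings, we find the smallest asymptotic variance attainable by any data-driven choice, with its exact constant. It exceeds the oracle variance by an amount determined by the gap in the Cramér–Rao inequality for the loading distribution. Once the number of assets is comparable to the squared sample size, minimum norm is generally the wrong choice. A nonlinear zero variance portfolio attains our bound without knowing the loading distribution, and it can beat the minimum-norm portfolios by an unbounded factor. We also determine the full trade-off between in-sample and out-of-sample variance.

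**Keywords:** Factor Model, Fisher Information, Interpolation, Minimum Variance Portfolio, Stein's Lemma

## 1 Introduction

Over-parameterized models can fit their training data exactly and still predict well (Bartlett et al., 2020; Hastie et al., 2022). They have many exact fits, and the theory usually selects the one of smallest norm. When that fit performs badly, it is unclear whether to blame the norm or interpolation itself.

We separate the two in portfolio choice. Chang, Ding, Shi and Zhang (2026), henceforth CDSZ, show that a minimum-norm portfolio with zero in-sample variance can match the oracle out-of-sample (OOS) risk. We determine what every other zero variance portfolio (ZVP) can achieve.

### 1.1 ZVP in Very High Dimension

Let $R$ be the $N\times T$ matrix of returns, $S=RR^\top/T$ the sample covariance matrix, and $\Sigma=BB^\top+\Omega$ its population counterpart. A weight $w$ with $\mathbf 1^\top w=1$ has OOS variance $\mathbb V(w)=w^\top\Sigma w$. Its relative variance is $\mathbb{RV}(w)=\mathbb V(w)/\mathbb V(w^*)$, where the oracle $w^*$ minimizes $\mathbb V$.

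Among weights with $R^\top w=0$, the portfolio ZVP1 of CDSZ minimizes $\|w\|$. Their ZVP2 minimizes $w^\top\widehat\Omega w$ for an estimator $\widehat\Omega$ of $\Omega$. For factors of strength $N^\delta$ and $N\gg T$, they prove that the relative variance of ZVP2 tends to one, provided that

$$a_N:=N^{2-\delta}/T^2\to0 .$$

With strong factors this requires $N\ll T^2$. Yet 725 stocks and 22 trading days, as in their application, give $N/T^2\approx1.5$.

### 1.2 Refining ZVP Further

A heuristic calculation shows what happens when $a_N$ is not small. Take one strong factor and $\Omega=\sigma^2I_N$. Let the loadings $x_i$ have mean $\mu\neq0$, variance $s^2$ and Fisher information $J$. The estimated loading $y_i$ equals $x_i$ plus noise of variance $\sigma^2/T$.

Zero variance forces $\sum_iw_iy_i=0$. If $w_i=\varphi(y_i)/N$, Stein's lemma puts the true factor exposure near $-\sigma^2\mathbb E\varphi'/T$. The minimum-norm $\varphi$ is a decreasing line, so it leaves a variance of order $T^{-2}$, against $N^{-1}$ for the oracle. To remove this term we need

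$$\mathbb E\varphi(x)=1,\qquad \mathbb E\,x\varphi(x)=0,\qquad \mathbb E\varphi'(x)=0 .$$

For Gaussian loadings these equations are incompatible. Otherwise, minimizing $\mathbb E\varphi^2$ subject to them gives the variance

$$\frac{\sigma^2}{N}\Big(1+\frac{\mu^2}{s^2-1/J}\Big),\qquad\text{against}\qquad\frac{\sigma^2}{N}\Big(1+\frac{\mu^2}{s^2}\Big)\ \text{ for the oracle.}$$

We prove that no ZVP does better when $N\gg T^2$, and we construct one, ZVP3, that does this well. The results allow several factors, weak factors, non-diagonal $\Omega$, and loadings with only two moments and no density.

### 1.3 Contributions and Outline

We make two contributions. The first is a lower bound, in probability, for all measurable portfolio rules. It shows that for loadings of finite Fisher information, the condition $a_N\to0$ of CDSZ is necessary for any ZVP to match the oracle. The second is a portfolio that attains the bound adaptively.

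The closest work on optimal interpolation concerns regression. Muthukumar et al. (2020) bound all interpolators by one that knows the true parameter. Oravkin and Rebeschini (2021) find the best interpolator that is linear in the response. Varma and Hassibi (2025) optimize over separable convex potentials in the proportional regime, and Fisher information enters their bound. Cheng and Barber (2026) use the Fisher information and variance of a prior to bound the training error of good estimators. Bunea et al. (2022) study minimum-norm interpolation in factor regression. Our problem has no response variable, and the unknown parameter lies in the covariance matrix.

The residual factor exposure is a known phenomenon. It is the errors-in-variables bias of Shanken (1992), and it is related to the negative optimal ridge penalty of Kobak et al. (2020). Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) remove it by correcting sample eigenvectors, without imposing zero in-sample variance. The exceptional role of the Gaussian law parallels Reiersøl (1950) and Bickel and Ritov (1987). Our main lemma is an in-probability version of the score identity behind Stam's (1959) inequality and Tweedie's formula (Efron, 2011). ZVP3 builds on Stein (1981).

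Section 2 states the results, Section 3 evaluates them in examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. If $X$ has rows $x_i^\top$, then $f(X)$ is the vector with entries $f(x_i)$. Limits are taken as $N,T\to\infty$.

### 2.1 Factor Model and Fisher Information

Returns follow $R=BF+\Omega^{1/2}Z$, with a fixed number $r$ of factors.

**Assumption 1.** The matrices $B,F,Z$ are independent, and:

(i) $Z$ has i.i.d. standard Gaussian entries, and $FF^\top/T\xrightarrow{p}I_r$.

(ii) $B=N^{(\delta-1)/2}X$ with $\delta\in(0,1]$. The rows of $X$ are i.i.d. from a fixed law $G$ with mean $\mu\ne0$ and finite, positive definite covariance $C$.

(iii) $\Omega$ is nonrandom, its eigenvalues are bounded away from zero and infinity, and
$$N^{-1}\mathbf 1^\top\Omega^{-1}\mathbf 1\to q,\qquad N^{-1}\operatorname{tr}\Omega\to g,\qquad N^{-1}\operatorname{tr}\Omega^{-1}\to h .$$

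**Assumption 2.** $T/N\to0$, $\ \nu:=N^{1-\delta}/T\to0$, and $a_N\to a\in[0,\infty]$.

**Assumption 3.** $\widehat\Omega$ is positive definite, $\|\widehat\Omega-\Omega\|=o_p(1)$, and $Z$ is independent of $(B,F,\widehat\Omega)$.

This is the model of CDSZ with random loadings. The limits $q,g,h,a$ always exist along subsequences. For $\delta=1$, Assumption 2 lets $T$ grow arbitrarily slowly. Assumption 3 corresponds to the condition that CDSZ place on ZVP2, and it requires no rate.

A *rule* is a measurable function $w$ of $(R,F,U)$ with $\mathbf 1^\top w=1$, where $U$ is any randomness independent of $(B,F,Z)$. It may depend on $\Omega$, $G$ and $\delta$. A *zero variance rule* also satisfies $R^\top w=0$.

Following Huber (1964), define the Fisher information of $G$ in direction $v\in\mathbb R^r$ by

$$J(v)=\sup_{\phi\in C_c^\infty}\big\{2\,\mathbb E\,v^\top\nabla\phi(x)-\mathbb E\phi(x)^2\big\}\in[0,\infty],\qquad x\sim G .$$

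Put

$$m=(hC)^{-1}\mu,\qquad V_0=q^{-1}+\mu^\top m,\qquad \Gamma(v)=gJ(v)-v^\top(hC)^{-1}v .$$

**Lemma 1.** *Under Assumption 1, $N\mathbb V(w^*)\xrightarrow{p}V_0$ and $\Gamma\ge0$.*

The function $\Gamma$ combines the slack in the Cramér–Rao inequality $J(v)\ge v^\top C^{-1}v$ with the slack in $gh\geq1$. We define the *price of zero variance* by $\pi(0)=0$ and

$$\pi(a)=\sup_{v\in\mathbb R^r}\big\{2v^\top m-\Gamma(v)-\|v\|^2/a\big\},\qquad 0<a\le\infty. \tag{1}$$

If $G$ has a finite Fisher information matrix $J$, then, whenever the inverse exists,

$$\pi(a)=m^\top\big\{gJ-(hC)^{-1}+a^{-1}I_r\big\}^{-1}m .$$

### 2.2 Why Not Minimum Norm

**Proposition 1.** *Under Assumptions 1–3, the ZVP2 weight $\widetilde w$ satisfies*
$$N\mathbb V(\widetilde w)=(V_0+a_N\|m\|^2)\{1+o_p(1)\}.$$

Thus the relative variance of ZVP2 diverges when $a=\infty$, even if $\Omega$ is known. In one special case, no other ZVP can help.

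**Proposition 2.** *Let Assumption 1 hold with $G=\mathcal N(\mu,C)$ and $\Omega=\sigma^2I_N$. Put $\ell=N^{\delta-1}$ and $H=(C^{-1}+\ell FF^\top/\sigma^2)^{-1}$. For all $N>T$ and every zero variance rule,*
$$\mathbb E\{\mathbb V(w)\mid R,F,U\}=\ell\|HC^{-1}\mu\|^2+(\sigma^2+\ell\operatorname{tr}H)\|w\|^2 .$$
*Under Assumption 2, moreover, $N\mathbb V(w)\ge a_N\|m\|^2\{1-o_p(1)\}$.*

The first term is the same for all ZVPs, so ZVP1 is exactly optimal among them.

### 2.3 Out-of-Sample Variance of Arbitrary Rules

It takes no extra work to treat the whole trade-off between the two variances. For fixed $\kappa\in[0,\infty]$, let

$$\mathbb L_\kappa(w)=\mathbb V(w)+\kappa\,w^\top Sw,\qquad \theta=\frac{\kappa}{1+\kappa},\qquad b=\lim\theta a_N .$$

We use $\infty\cdot0=0$, and $\theta=1$ when $\kappa=\infty$. Then $\kappa=\infty$ imposes zero variance and gives $b=a$. The choice $\kappa=0$ imposes nothing and gives $b=0$.

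**Theorem 1.** *Under Assumptions 1 and 2, every sequence of rules satisfies*
$$\mathbb P\{N\mathbb L_\kappa(w)\le K\}\to0\qquad\text{for every }K<V_0+\pi(b).$$
*In particular, if $\pi(a)<\infty$, every zero variance rule has $\mathbb{RV}(w)\ge1+\pi(a)/V_0-o_p(1)$.*

For $a>0$, the price is positive exactly when some $v$ has $J(v)<\infty$ and $v^\top m\ne0$. By Fubini's theorem, the bound also holds for nonrandom loadings outside a rule-dependent set of vanishing probability. It is therefore a minimax lower bound in the fixed-loading model as well.

*Remark 1.* The price arises only because $B$ is unknown. With i.i.d. Gaussian factors, the span of $\Sigma^{-1/2}R$ is a uniformly random subspace. An investor who knew $\Sigma$ could then find a ZVP with relative variance $1+O_p(T/N)$. Comparison with the best infeasible interpolator cannot detect $\pi(a)$. □

The same argument shows that an optimal portfolio must look poor in sample.

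**Proposition 3.** *Let Assumptions 1 and 2 hold, with $a>0$ and $J(m)<\infty$. Every rule with $\mathbb{RV}(w)\xrightarrow{p}1$ has $Nw^\top Sw\ge a_N\|m\|^2\{1-o_p(1)\}$.*

An optimal rule thus displays in sample at least the excess variance that ZVP2 suffers out of sample. When $a=\infty$, its in-sample variance exceeds its own OOS variance by an unbounded factor.

### 2.4 ZVP3

We add a nonlinear function of the estimated loadings to the weight, and estimate the resulting exposure by Stein's lemma. Let $\mathcal H$ be the Sobolev space of real functions $\phi(y)=\int e^{\mathrm it^\top y}\hat\phi(t)\,dt$ on $\mathbb R^r$ with

$$\|\phi\|_{\mathcal H}^2=\int(1+\|t\|^2)^{r+2}|\hat\phi(t)|^2dt<\infty .$$

**Algorithm.** Input: $R,r,\widehat\Omega,\kappa$.

*Step 1.* Write $S=\sum_{j\le T}\lambda_j\xi_j\xi_j^\top$ with decreasing eigenvalues. Set
$$\widehat B=(\sqrt{\lambda_1}\xi_1,\dots,\sqrt{\lambda_r}\xi_r),\qquad S_u=S-\widehat B\widehat B^\top,\qquad P_u=\sum_{r<j\le T}\xi_j\xi_j^\top .$$
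Let $\hat s=\|\widehat B\|_F/\sqrt N$, $\widehat X=\widehat B/\hat s$ and $\epsilon=(\lambda_{r+1}/\lambda_r+T/N)^{1/2}$.

*Step 2.* For $c=(\alpha,u,\phi)\in\mathbb R\times\mathbb R^r\times\mathcal H$, define a weight and its estimated exposure:
$$w_c=\frac{\widehat\Omega^{-1}(\alpha\mathbf 1+\widehat Xu)+\phi(\widehat X)}{N},\qquad e_c=\widehat B^\top w_c-\frac{\operatorname{tr}(\widehat\Omega^{-1}S_u)\,u+\sum_i(S_u)_{ii}\nabla\phi(\hat x_i)}{N(T-r)\hat s}.$$

*Step 3.* Subject to $\mathbf 1^\top w_c=1$, let $\hat c$ minimize
$$\mathcal O(c)=N\big\{w_c^\top\widehat\Omega w_c+\|e_c\|^2+\kappa\|\widehat B^\top w_c\|^2\big\}+\epsilon\|\phi\|_{\mathcal H}^2 .$$

*Step 4.* Output $\check w_\kappa=(I_N-P_u)w_{\hat c}\,/\,\mathbf 1^\top(I_N-P_u)w_{\hat c}$. If any step is undefined, output ZVP1.

Apart from its norm, $\phi$ enters Step 3 through $N+r$ linear functionals, so this is a finite-dimensional quadratic program. We call $\check w_\infty$ *ZVP3*. It is orthogonal to $\xi_1,\dots,\xi_T$, so its in-sample variance is exactly zero.

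**Theorem 2.** *Let Assumptions 1–3 hold. If $b=\infty$, suppose also that $\Gamma(v)>0$ for all $v\neq0$. Then $\pi(b)<\infty$ and*
$$N\mathbb L_\kappa(\check w_\kappa)\le V_0+\pi(b)+o_p(1).$$
*If $\widehat\Omega$ is independent of $(B,F,Z)$, equality holds. For $\kappa=\infty$ it reads*
$$\mathbb{RV}(\check w_\infty)\xrightarrow{p}1+\pi(a)/V_0 .$$

Theorems 1 and 2 identify $\pi(a)$ as the exact price of zero variance. For $0<a<\infty$, (1) can be rewritten as

$$\pi(a)=a\|m\|^2-\min_v\{\Gamma(v)+\|v-am\|^2/a\}.$$

Hence ZVP2 is the best ZVP if and only if $\Gamma(m)=0$. With one factor, this means that $G$ is Gaussian and $gh=1$. When $a=\infty$ and $\Gamma$ is positive definite, the relative variance of ZVP3 stays bounded while that of ZVP2 diverges.

*Remark 2.* The algorithm uses none of $G$, $F$, $\delta$ and $a$. If $\Omega=\sigma^2I_N$, one may take $\widehat\Omega=N^{-1}\operatorname{tr}(S_u)I_N$ from the same sample. The scalar is consistent by (A.9) and is absorbed into $(\alpha,u)$, so the proof still applies. If $\widehat\Omega$ comes from a hold-out sample, the upper bound holds as stated. Theorem 1, however, does not cover a portfolio that learns $B$ from observations it is not required to interpolate. □

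With $\kappa=0$, Theorem 2 gives the oracle variance whenever $\nu\to0$. That condition cannot be weakened.

**Proposition 4.** *If Assumption 1 holds and $\liminf\nu>0$, no rule has $\mathbb{RV}(w)\xrightarrow{p}1$.*

For $T\ll N$ and loadings of finite Fisher information, there are therefore three regimes.

| Sample size | Oracle variance attained by |
|---|---|
| $T\gg N^{1-\delta/2}$ | ZVP2, as shown by CDSZ |
| $N^{1-\delta}\ll T=O(N^{1-\delta/2})$ | some rules, but no zero variance rule |
| $T=O(N^{1-\delta})$ | no rule |

## 3 Numerical Illustration

We evaluate the limiting formulas; we have not run simulations. Take $r=1$, $\Omega=\sigma^2I_N$ and $C=s^2$. With $\mathcal I=s^2J(1)$ and $\bar a=a\sigma^2/s^2$, the best ZVP has limiting relative variance

$$1+\frac{\mu^2}{\mu^2+s^2}\cdot\frac1{\mathcal I-1+1/\bar a}.$$

The table takes $\mu=3s$. ZVP1 and ZVP2 produce the Gaussian row whatever the law of the loadings.

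| Loadings | $\mathcal I$ | $\bar a=1$ | $\bar a=10$ | $\bar a=\infty$ |
|---|---|---|---|---|
| Gaussian | 1 | 1.90 | 10.00 | $\infty$ |
| Logistic | 1.097 | 1.82 | 5.58 | 10.31 |
| Student $t_5$ | 1.25 | 1.72 | 3.57 | 4.60 |
| Laplace | 2 | 1.45 | 1.82 | 1.90 |
| Uniform or discrete | $\infty$ | 1 | 1 | 1 |

Heterogeneous idiosyncratic risk can substitute for non-Gaussianity. For Gaussian loadings and $gh>1$, we get $\pi(\infty)=\mu^\top m/(gh-1)$.

The simulations of CDSZ have $N/T^2$ between 0.1 and 2.1. At $N=1000$, the means and standard deviations in their Table 1 imply mean relative variances for ZVP1 of 4.68, 1.89 and 1.46 at $T=22,44,63$. The excess falls roughly as $T^{-2}$, in line with Proposition 1.

## 4 Conclusion

When $N\gg T$ and factors are strong, zero in-sample variance is free as long as $N\ll T^2$. Beyond that point it has the exact price (1), which depends on the shape of the loading distribution. Unless the Cramér–Rao gap vanishes in some direction, interpolation costs only a constant factor, and the divergence of ZVP1 and ZVP2 is due to minimizing a norm.

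Our results use Gaussian idiosyncratic returns and $T\to\infty$. We do not claim that the bound is attained when $a=\infty$ and $\Gamma$ is degenerate, apart from the case in Proposition 2.

## Appendix

Throughout, $\ell=N^{\delta-1}\le1$, so that $\nu\ell T=1$ and $a_N=N\ell\nu^2$. Events of vanishing probability are ignored.

Let $M=(FF^\top/T)^{1/2}\xrightarrow{p}I_r$ and $Q=F^\top(FF^\top)^{-1/2}$, and complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Define

$$Y=\sqrt\nu RQ=XM+\Xi,\qquad \Xi=\sqrt\nu\,\Omega^{1/2}ZQ,\qquad E=RQ_\perp=\Omega^{1/2}ZQ_\perp .$$

Then $S=\ell YY^\top+EE^\top/T$. The matrices $ZQ$ and $ZQ_\perp$ are standard Gaussian, independent of each other and of $(X,F,\widehat\Omega)$. Under Assumption 2, $\|\Xi\|=O_p(\sqrt{N\nu})$, and all singular values of $Y$ and $E$ are of order $\sqrt N$. Also $\|E^\top p\|=O_p(\sqrt T)\|p\|$ for any vector $p$ independent of $E$.

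### A.1 Proof of Lemma 1

For $f_1,f_2\in L^2(G)$ and nonrandom $A$ with $\|A\|=O(1)$,

$$\frac{f_1(X)^\top Af_2(X)}N=\frac{\mathbf 1^\top A\mathbf 1}{N}\,\mathbb Ef_1\,\mathbb Ef_2+\frac{\operatorname{tr}A}{N}\operatorname{Cov}(f_1,f_2)+o_p(1). \tag{A.1}$$

For bounded functions, the left side has the displayed mean and variance $O(1/N)$. Approximation in $L^2(G)$ gives the general case. Hence

$$N^{-1}(\mathbf 1,X)^\top\Omega^{-1}(\mathbf 1,X)\xrightarrow{p}\mathcal M=\begin{pmatrix}q&q\mu^\top\\ q\mu&hC+q\mu\mu^\top\end{pmatrix},\qquad \mathcal M\binom{V_0}{-m}=\binom10 .$$

Since $N\ell\to\infty$, the Woodbury formula gives $\Omega\Sigma^{-1}\mathbf 1=\mathbf 1-X\{m/V_0+o_p(1)\}$. It follows that $N^{-1}\mathbf 1^\top\Sigma^{-1}\mathbf 1\xrightarrow{p}1/V_0$ and

$$\|N\Omega w^*-(V_0\mathbf 1-Xm)\|=o_p(\sqrt N). \tag{A.2}$$

If $J(v)<\infty$, the Riesz theorem provides a score $\rho_v\in L^2(G)$ with $\mathbb E\rho_v^2=J(v)$ and

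$$\mathbb E\,v^\top\nabla\phi=-\mathbb E\,\phi\rho_v\qquad\text{for all }\phi\in C_c^\infty. \tag{A.3}$$

Smooth truncations of $1$ and of the coordinates give $\mathbb E\rho_v=0$ and $\mathbb E\,x\rho_v=-v$. Cauchy–Schwarz yields $J(v)\ge v^\top C^{-1}v$ and $gh\ge1$, so $\Gamma\ge0$. □

### A.2 Proof of Proposition 1

Let $\Pi$ project onto the range of $\widehat\Omega^{-1/2}E$, and put $D=\widehat\Omega^{-1/2}(I_N-\Pi)\widehat\Omega^{-1/2}$. The constraint $R^\top w=0$ means $E^\top w=0$ and $Y^\top w=0$. Therefore $N\widetilde w=D(\alpha\mathbf 1+Yu)$, where

$$N^{-1}(\mathbf 1,Y)^\top D(\mathbf 1,Y)\binom\alpha u=\binom10 .$$

Each column $p$ of $\widehat\Omega^{-1/2}(\mathbf 1,Y)$ has $\|\Pi p\|=O_p(\sqrt{T/N})\|p\|$. Also $\|Y-X\|=o_p(\sqrt N)$. So the matrix on the left tends to $\mathcal M$. This gives $u\xrightarrow{p}-m$ and $N\widetilde w^\top\widehat\Omega\widetilde w=\alpha\xrightarrow{p}V_0$.

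Next, $\Xi$ is independent of $(D,X,M)$, and $N^{-1}\operatorname{tr}(D\Omega)\xrightarrow{p}1$. Hence

$$MX^\top\widetilde w=-\Xi^\top\widetilde w=-N^{-1}\Xi^\top D(\alpha\mathbf 1+XMu+\Xi u)=O_p(\sqrt{\nu/N})+\nu\{m+o_p(1)\}.$$

Thus $\sqrt NB^\top\widetilde w=\sqrt{a_N}\{m+o_p(1)\}+O_p(T^{-1/2})$. Adding the idiosyncratic and factor variances proves the claim. □

### A.3 Proof of Proposition 2

Let $R_i^\top$ be row $i$ of $R$. Given $(R,F,U)$, the $x_i$ are independent Gaussian vectors with covariance $H$ and means $H(C^{-1}\mu+\sqrt\ell FR_i/\sigma^2)$. Since $\sum_iw_i=1$ and $\sum_iw_iR_i=0$, the conditional law of $X^\top w$ is $\mathcal N(HC^{-1}\mu,\|w\|^2H)$. This proves the identity.

Under Assumption 2, $H=\nu\sigma^2\{I_r+o_p(1)\}$, so
$$\sqrt NB^\top w=\sqrt{a_N}\{m+o_p(1)\}+O_p(T^{-1/2})\sqrt N\|w\|.$$
The bound follows because $\|B^\top w\|$ and $\sigma\|w\|$ are both at most $\mathbb V(w)^{1/2}$. □

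### A.4 Proofs of Theorem 1 and Proposition 3

For a rule $w$, put $d=M\Xi^\top w/\nu$. Saying that a quantity is $o_p(1)$ *on an event* means that its product with the indicator of that event is $o_p(1)$.

**Lemma 2.** *If $J(v)<\infty$ and $K<\infty$, then $v^\top d+w^\top\Omega\rho_v(X)=o_p(1)$ on $\{Nw^\top\Omega w\le K\}$.*

*Proof.* Assume $v\ne0$, and set $w=0$ off the event. It remains a function of $(F,U,Y,E)$. We shift the loadings in the direction $\Omega w$ while holding the data fixed.

*Step 1: densities along lines.* Write $x=z+sv$ with $z\perp v$. Apply (A.3) to products of a function of $z$ and a function of $s$, with the latter in a countable dense family. For almost every $z$, the conditional law $G_z$ of $s$ then has distributional derivative $\rho_vG_z$. So it has an absolutely continuous density $f_z$ with $f_z'=\rho_vf_z$.

Differentiating $(f_z+\varepsilon)^{1/2}$ and letting $\varepsilon\downarrow0$ shows that $\psi_z=f_z^{1/2}$ is locally absolutely continuous, with $\psi_z'=\rho_v\psi_z/2$. In particular, $\mathbb E\int(\psi_z')^2ds=J(v)/4$. Define

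$$\mathcal R_\varepsilon(x)=\frac1{\psi_z(s)}\sup_{0<|\eta|\le\varepsilon}\Big|\frac{\psi_z(s+\eta)-\psi_z(s)}\eta-\psi_z'(s)\Big| .$$

As $\varepsilon\downarrow0$, the supremum tends to zero almost everywhere. It is dominated by a multiple of the Hardy–Littlewood maximal function of $\psi_z'$, and the maximal operator is bounded on $L^2(\mathbb R)$. By dominated convergence, $\mathbb E\mathcal R_\varepsilon^2\to0$.

*Step 2: a likelihood ratio.* Given $(F,U,Y,E,z_1,\dots,z_N)$, the vector $s=(s_i)$ has density

$$f(s)\propto\prod_if_{z_i}(s_i)\,\exp\big\{-\|\Omega^{-1/2}(Y-XM)\|_F^2/(2\nu)\big\}.$$

Fix $t\in\mathbb R$, and put $\eta=t\Omega w$ and $\Lambda=f(s+\eta)/f(s)$. The conditioning fixes $\eta$, so $\mathbb E\Lambda\le1$. Hence $\mathbb P(\log\Lambda>y)\le e^{-y}$ for every $y$.

*Step 3: its expansion.* The Gaussian factor contributes to $\log\Lambda$ the amount

$$t\,v^\top d-t^2\,w^\top\Omega w\,\|Mv\|^2/(2\nu)=t\,v^\top d+o_p(1),$$

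because $N\nu\ge N/T\to\infty$.

For the other factors, note that $\|\eta\|\le\varepsilon_N$ for a nonrandom $\varepsilon_N=O(N^{-1/2})$. Write $\psi_{z_i}(s_i+\eta_i)/\psi_{z_i}(s_i)=1+\beta_i$. By Step 1,

$$\sum_i|\beta_i-\eta_i\rho_v(x_i)/2|\le\varepsilon_N\Big\{\sum_i\mathcal R_{\varepsilon_N}(x_i)^2\Big\}^{1/2}=o_p(1).$$

Also $\sum_i\eta_i^2\rho_v(x_i)^2\le\varepsilon_N^2\max_i\rho_v(x_i)^2=o_p(1)$, since $\rho_v\in L^2(G)$. Thus $\sum_i\beta_i^2=o_p(1)$, and $2\sum_i\log(1+\beta_i)=\eta^\top\rho_v(X)+o_p(1)$.

Writing $W$ for the quantity in the lemma, we have shown that $\log\Lambda=tW+o_p(1)$. By Step 2, $\limsup\mathbb P(tW>y+1)\le e^{-y}$. For $\varepsilon>0$, take $t=\pm(y+1)/\varepsilon$ to get $\limsup\mathbb P(|W|>\varepsilon)\le2e^{-y}$. Now let $y\to\infty$. □

*Proof of Theorem 1.* Work on $\{N\mathbb L_\kappa(w)\le K\}$. There Lemma 2 applies, and $\|X^\top w\|^2\le K/(N\ell)\to0$. Fix $v$ with $J(v)<\infty$, and set

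$$u=-(hC)^{-1}(\mu+v),\qquad\alpha=q^{-1}-\mu^\top u,\qquad p=\alpha\mathbf 1+Xu-\Omega\rho_v(X).$$

Lemma 2 gives $w^\top p=\alpha+v^\top d+o_p(1)$. By (A.1),
$$N^{-1}p^\top\Omega^{-1}p\xrightarrow{p}q^{-1}+hu^\top Cu+2u^\top v+gJ(v).$$
Substituting both into $Nw^\top\Omega w\ge2w^\top p-N^{-1}p^\top\Omega^{-1}p$ yields

$$Nw^\top\Omega w\ge V_0+2v^\top(m+d)-\Gamma(v)-o_p(1). \tag{A.4}$$

If $b=0$, take $v=0$ to finish. Otherwise use $S\succeq\ell YY^\top$, the identity $\Xi^\top w=Y^\top w-MX^\top w$, and the inequality $\|x\|^2+\kappa\|y\|^2\ge\theta\|y-x\|^2$. They give

$$N\|B^\top w\|^2+N\kappa\,w^\top Sw\ge\{1-o_p(1)\}\,\theta a_N\|d\|^2 .$$

Add this to (A.4) and minimize over $d$. On the event,

$$K\ge N\mathbb L_\kappa(w)\ge V_0+2v^\top m-\Gamma(v)-\|v\|^2/b-o_p(1).$$

Since $K<V_0+\pi(b)$, some $v$ makes the nonrandom part of the right side exceed $K$. So the probability of the event tends to zero. □

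*Proof of Proposition 3.* Take $\kappa=0$ and $K>V_0$ in the derivation of (A.4), so that the event has probability tending to one. With $v=0$, (A.4) gives $N\|B^\top w\|^2=o_p(1)$.

With $v=tm$ and $t>0$, it gives $2m^\top(m+d)\le t\,\Gamma(m)+o_p(1)$. As $t$ is arbitrary, $\|d\|\ge\|m\|-o_p(1)$. Finally,
$$(Nw^\top Sw)^{1/2}\ge\sqrt{N\ell}\,\|Y^\top w\|\ge\sqrt{a_N}\,\|M^{-1}d\|-o_p(1).\qquad\square$$

### A.5 Proof of Theorem 2

**Step 1: principal components.** Let $\widehat Q$ contain the leading $r$ right singular vectors of $R$, and $\widehat Q_\perp$ the rest. Put $\widehat Y=\widehat B/\sqrt\ell=\sqrt\nu R\widehat Q$. The output of the algorithm is invariant under orthogonal transformations of the columns of $\widehat B$. We may therefore take $Q^\top\widehat Q$ symmetric and positive semidefinite.

In the basis $(Q,Q_\perp)$, the diagonal blocks of $R^\top R$ are $Y^\top Y/\nu$ and $E^\top E$. Their spectra are separated by a gap of order $N/\nu$. The off-diagonal block has norm $O_p(\sqrt{NT/\nu})$. The Davis–Kahan theorem bounds $\|Q_\perp^\top\widehat Q\|$ by a constant times the ratio of that norm to the gap. Thus

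$$\|Q_\perp^\top\widehat Q\|=\|\widehat Q_\perp^\top Q\|=O_p(\sqrt{\nu T/N}),\qquad\|Q^\top\widehat Q-I_r\|=O_p(\nu T/N).$$

Since $\widehat Y=YQ^\top\widehat Q+\sqrt\nu EQ_\perp^\top\widehat Q$,

$$\|\widehat Y-Y\|_F=O_p(\nu\sqrt T). \tag{A.5}$$

Projecting $R$ off the columns of $B$ leaves a Gaussian matrix whose smallest singular value is of order $\sqrt N$. Also $T\lambda_{r+1}\le\|E\|^2$. Hence $\lambda_{r+1}$ and $\lambda_T$ are of order $N/T$, while $\lambda_r$ is of order $N\ell$. In particular, $\epsilon^2$ is of exact order $\nu+T/N$.

The range of $P_u$ is that of $R\widehat Q_\perp$, and $R^\top p=\nu^{-1/2}QY^\top p+Q_\perp E^\top p$. So, uniformly in $p$,

$$\|P_up\|\le(T\lambda_T)^{-1/2}\|\widehat Q_\perp^\top R^\top p\|=O_p(N^{-1/2})\big(\sqrt T\|p\|+\|E^\top p\|\big). \tag{A.6}$$

This gives $\|P_u\Xi\|=O_p(\sqrt{\nu T})$. As $P_uXM=P_u(Y-\widehat Y)-P_u\Xi$, we obtain

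$$\|P_uB\|=O_p(1). \tag{A.7}$$

**Step 2: rescaling.** We have $\widehat X=\widehat Y/\varsigma$, where $\varsigma^2\xrightarrow{p}\mathbb E\|x\|^2$. Reparametrize by $(u/\varsigma,\phi(\cdot/\varsigma))$, keeping the names $(u,\phi)$. The penalty stays within constant factors of $\epsilon\|\phi\|_{\mathcal H}^2$. Now

$$Nw_c=\hat p_c:=\widehat\Omega^{-1}(\alpha\mathbf 1+\widehat Yu)+\phi(\widehat Y),\qquad e_c=\sqrt\ell\,(\widehat Y^\top w_c-\nu\hat d_c),$$

where, for $k=1,\dots,r$,

$$\hat d_{c,k}=\frac{T\operatorname{tr}(\widehat A_kS_u)}{N(T-r)},\qquad\widehat A_k=u_k\widehat\Omega^{-1}+\operatorname{diag}\{\partial_k\phi(\hat y_i)\}.$$

Define $p_c$ and $A_k$ in the same way with $Y$ in place of $\widehat Y$. Put $|c|=|\alpha|+\|u\|+\|\phi\|_{\mathcal H}$.

The function $\phi$ and its first two derivatives are bounded by a constant times $\|\phi\|_{\mathcal H}$. By (A.5), both $\|\hat p_c-p_c\|$ and $\|\widehat A_k-A_k\|_F$ are $O_p(\nu\sqrt T)|c|$. All bounds involving $|c|$ are uniform in $c$.

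**Step 3: uniform estimates.** We claim that

$$\begin{aligned}(\Xi^\top p_c)_k-\nu\operatorname{tr}(A_k\Omega)&=O_p(\sqrt{N\nu})\,|c|,\\ \operatorname{tr}\{A_k(\bar\Omega-\Omega)\}&=O_p(\sqrt{N/T})\,|c|,\\ \|E^\top p_c\|&=O_p(\sqrt{NT})\,|c|,\end{aligned}\tag{A.8}$$

where $\bar\Omega=EE^\top/(T-r)$. Condition on $(X,F,\widehat\Omega)$, and first fix $c$.

For the first line we use the second-order Stein inequality (Stein, 1981; Bellec and Zhang, 2021). It states that for $\zeta\sim\mathcal N(0,I_N)$ and Lipschitz $f:\mathbb R^N\to\mathbb R^N$,
$$\mathbb E(\zeta^\top f-\operatorname{div}f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2 .$$
Take $\zeta$ to be column $k$ of $ZQ$ and $f=\sqrt\nu\,\Omega^{1/2}p_c$, so that $\nabla f=\nu\Omega^{1/2}A_k\Omega^{1/2}$. The other two lines follow from the independence of $E$ and $Y$. In particular, given $Y$, the second expression has mean zero and variance $2\|\Omega^{1/2}A_k\Omega^{1/2}\|_F^2/(T-r)$.

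Uniformity in $(\alpha,u)$ follows from linearity. For $\phi$, let $\mathcal S(\phi)$ be any of the three linear expressions at $\alpha=0$, $u=0$, divided by its rate. The same calculations, applied to sines and cosines, give $\mathbb E\|\mathcal S(e^{\mathrm it^\top\cdot})\|^2=O(1+\|t\|^2)$. By Fourier inversion and Cauchy–Schwarz,

$$\mathbb E\sup_{\|\phi\|_{\mathcal H}\le1}\|\mathcal S(\phi)\|^2\le\int\frac{\mathbb E\|\mathcal S(e^{\mathrm it^\top\cdot})\|^2}{(1+\|t\|^2)^{r+2}}\,dt=O(1).$$

This proves (A.8).

Next, $S_u=EE^\top/T+\ell(YY^\top-\widehat Y\widehat Y^\top)$. By (A.5), the last term has nuclear norm $O_p(\nu\sqrt{NT})$. The matrix $\widehat A_k-A_k$ is diagonal, and $\sum_i\bar\Omega_{ii}^2=O_p(N)$. Together with (A.8) and $\nu T\geq1$, these facts give

$$N\hat d_{c,k}=\operatorname{tr}(A_k\Omega)+O_p(\nu\sqrt{NT})\,|c|. \tag{A.9}$$

Now consider the identity

$$N(MX^\top w_c-\widehat Y^\top w_c+\nu\hat d_c)=(Y-\widehat Y)^\top\hat p_c-\Xi^\top(\hat p_c-p_c)-(\Xi^\top p_c-N\nu\hat d_c).$$

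Each term on the right is $O_p(\nu\sqrt{NT})|c|$. Multiplying by $\sqrt{\ell/N}$ gives the first bound below. The second follows from (A.6), (A.8) and the bound on $\hat p_c-p_c$:

$$\sqrt N\|MB^\top w_c-e_c\|=O_p(\epsilon)|c|,\qquad\sqrt N\|P_uw_c\|=O_p(\epsilon)|c|. \tag{A.10}$$

**Step 4: the limiting problem.** Let $\mathcal D=\{\phi\in C_c^\infty:\mathbb E\phi=0\}$. For $\phi\in\mathcal D$, put

$$\gamma=\mathbb E\,x\phi,\qquad\mathcal E(\phi)=g\,\mathbb E\phi^2-\gamma^\top(hC)^{-1}\gamma,\qquad L\phi=g\,\mathbb E\nabla\phi-(hC)^{-1}\gamma .$$

The quadratic form $\mathcal E$ is nonnegative, since $\gamma^\top C^{-1}\gamma\le\mathbb E\phi^2$ and $gh\ge1$. Define

$$\Phi(y)=\inf_{\phi\in\mathcal D}\{\mathcal E(\phi)+b\|y-L\phi\|^2\}.$$

We show that $\Phi(m)\le\pi(b)<\infty$. For $b=0$, take $\phi=0$. For $b>0$, complete the square:

$$2v^\top L\phi-\mathcal E(\phi)=g\{2\mathbb E\,v^\top\nabla\phi-\mathbb E\phi^2\}-v^\top(hC)^{-1}v+(\gamma-v)^\top(hC)^{-1}(\gamma-v).$$

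Restricting the definition of $J(v)$ to $\mathcal D$ does not lower the supremum. Indeed, centering $\phi$ with ever wider smooth cutoffs replaces $\mathbb E\phi^2$ by $\operatorname{Var}\phi$ in the limit. Therefore

$$\sup_{\phi\in\mathcal D}\{2v^\top L\phi-\mathcal E(\phi)\}\ge\Gamma(v). \tag{A.11}$$

If $b<\infty$, then $\Phi$ is finite and $\pi(b)\le b\|m\|^2$. If $b=\infty$, then (A.11) and the positivity of $\Gamma$ show that no $v\neq0$ annihilates the range of $L$. So $L$ is onto, and $\Phi$ is again finite. In that case $\Gamma$, being lower semicontinuous, has a positive minimum on the unit sphere, and $\pi(\infty)<\infty$ by homogeneity.

A finite convex function equals its biconjugate. By (A.11),
$$\sup_y\{2v^\top y-\Phi(y)\}\ge\Gamma(v)+\|v\|^2/b,$$
and so $\Phi(m)\le\pi(b)$.

**Step 5: a feasible competitor.** Fix $c=(\alpha,u,\phi)$ with $\phi\in\mathcal D$, and put $\alpha'=\alpha+\mu^\top u$. By (A.1), (A.9) and $\|\widehat Y-X\|=o_p(\sqrt N)$,

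$$\mathbf 1^\top w_c\xrightarrow{p}q\alpha',\qquad\widehat Y^\top w_c\xrightarrow{p}q\alpha'\mu+hCu+\gamma,\qquad\hat d_c\xrightarrow{p}u+g\,\mathbb E\nabla\phi,$$
$$Nw_c^\top\widehat\Omega w_c\xrightarrow{p}q\alpha'^2+hu^\top Cu+2u^\top\gamma+g\,\mathbb E\phi^2 .$$

Choose $\alpha'=1/q$ and $u=-m-(hC)^{-1}\gamma$. The four limits become $1$, $0$, $L\phi-m$ and $V_0+\mathcal E(\phi)$.

Suppose $b<\infty$. The equations
$$\mathbf 1^\top w_c=1,\qquad\widehat Y^\top w_c=(1-\theta)\nu\hat d_c$$
are linear in $(\alpha,u)$, and their coefficient matrix tends to the invertible matrix $\mathcal M$. An $o_p(1)$ change of $(\alpha,u)$ therefore makes them hold exactly. They imply
$$N\|e_c\|^2+N\kappa\|\widehat B^\top w_c\|^2=\theta a_N\|\hat d_c\|^2 .$$
Hence $\mathcal O(c)\xrightarrow{p}V_0+\mathcal E(\phi)+b\|m-L\phi\|^2$.

Suppose $b=\infty$. Take any $\phi\in\mathcal D$ with $L\phi=m$, and choose $\phi_1,\dots,\phi_r\in\mathcal D$ whose images under $L$ form a basis. On $\mathbb R\times\mathbb R^r\times\operatorname{span}(\phi_j)$, the linear map $c\mapsto(\mathbf 1^\top w_c,\widehat Y^\top w_c,\hat d_c)$ has an invertible limit. Indeed, when the first two limits vanish, the third is $L$ applied to the function component. An $o_p(1)$ correction from this space makes the triple exactly $(1,0,0)$. Then $e_c=0$ and $\mathcal O(c)\xrightarrow{p}V_0+\mathcal E(\phi)$.

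Taking the infimum over $\phi$ and using Step 4, in both cases

$$\mathcal O(\hat c)\le V_0+\pi(b)+o_p(1). \tag{A.12}$$

**Step 6: conclusion.** The matrix $N^{-1}(\mathbf 1,\widehat Y)^\top(\mathbf 1,\widehat Y)$ has a positive definite limit. Hence $|c|=O_p(1)(\sqrt N\|w_c\|+\|\phi\|_{\mathcal H})$. The objective is thus coercive, so $\hat c$ exists and is unique. By (A.12), $|\hat c|=O_p(\epsilon^{-1/2})$.

Both errors in (A.10) are therefore $O_p(\sqrt\epsilon)=o_p(1)$ at $\hat c$. The first, with Assumption 3 and $M\xrightarrow{p}I_r$, gives

$$N\mathbb V(w_{\hat c})+N\kappa\|\widehat B^\top w_{\hat c}\|^2\le\mathcal O(\hat c)+o_p(1).$$

The second, with (A.7), gives $N\mathbb V(P_uw_{\hat c})=o_p(1)$ and $\mathbf 1^\top P_uw_{\hat c}=o_p(1)$. The in-sample variance of $(I_N-P_u)w_{\hat c}$ is exactly $\|\widehat B^\top w_{\hat c}\|^2$.

Thus $N\mathbb L_\kappa(\check w_\kappa)\le\mathcal O(\hat c)+o_p(1)$, and (A.12) proves the upper bound. If $\widehat\Omega$ is independent of $(B,F,Z)$, then $\check w_\kappa$ is a rule with $U=\widehat\Omega$, and Theorem 1 gives equality. □

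### A.6 Proof of Proposition 4

We have $\mathbb V(w)-\mathbb V(w^*)=(w-w^*)^\top\Sigma(w-w^*)$. So $\mathbb{RV}(w)\xrightarrow{p}1$ implies $\|w-w^*\|=o_p(N^{-1/2})$. By (A.2), the statistic $\hat t=V_0\mathbf 1-N\Omega w$ would then satisfy

$$N^{-1}\sum_i\mathbb E\min(1,|\hat t_i-m^\top x_i|)\to0 .$$

Condition on $F$ with $M$ invertible and $\|M\|\le2$. The Gaussian noise in $YM^{-1}=X+\Xi M^{-1}$ has covariance at least $\nu_0I$ for a fixed $\nu_0>0$. The data can therefore be generated, with independent randomization, from observations $y_i'=x_i+\sqrt{\nu_0}\,\zeta_i$ with i.i.d. standard Gaussian $\zeta_i$.

Given all the $y_j'$, the law of $x_i$ depends only on $y_i'$ and is equivalent to $G$. So $m^\top x_i$ is conditionally nondegenerate. Each conditional expected loss is then at least
$$\mathbb E\inf_t\mathbb E\{\min(1,|t-m^\top x_1|)\mid y_1'\}>0,$$
a constant that does not depend on $N$ or $F$. This is a contradiction. □

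## References

Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Bickel, P. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* 15.

Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2022). Interpolating predictors in high-dimensional factor regression. *JMLR* 23.

Chang, J., Ding, Y., Shi, Z. and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Cheng, C. and Barber, R. F. (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

Goldberg, L., Papanicolaou, A. and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.* 13.

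Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR* 21.

Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory* 1.

Oravkin, E. and Rebeschini, P. (2021). On optimal interpolation in linear regression. arXiv:2110.11258.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

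Shanken, J. (1992). On the estimation of beta-pricing models. *Rev. Financ. Stud.* 5.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Varma, K. N. and Hassibi, B. (2025). Optimal implicit bias in linear regression. arXiv:2506.17187.
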